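# Asymptotically optimal data sharpening over a continuum of tuning parameters under two or three error moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Lee (2009) tune three data-sharpening versions of the Nadaraya–Watson estimator by unbiased risk estimation. They prove asymptotic optimality over finite grids, with a moment condition that grows with the polynomial order of the grid. We prove that the same selector is asymptotically optimal over a continuum of both bandwidths and the sharpening parameter, with any consistent variance estimator.

We assume a bounded regression function, a design density bounded away from zero and infinity on an interval, and a symmetric, unimodal, compactly supported Lipschitz kernel. A safeguard against nearly empty windows is imposed when the sharpening bandwidth exceeds the smoothing bandwidth. Three error moments suffice if the smoothing bandwidth is capped at $o\{(\log n)^{-2}\}$. A finite variance suffices, with a small constant cap, if the regression function is Lipschitz and has nonzero slope at an endpoint where the density is continuous. When only the response is sharpened and the regression function is nonconstant, no cap is needed: three moments suffice, and two suffice for the triweight and smoother kernels. The finite-variance results do not extend to arbitrary designs.

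## 1. Introduction

Data sharpening reduces the bias of a simple estimator by perturbing the observations before the estimator is applied. Choi et al. (2000) introduced it to regression, where one may move the design points, the responses, or both. Yao and Lee (2009) gave the two operations separate tuning parameters and selected all parameters by minimizing an unbiased risk estimate. Bandwidth choice for sharpened regression was also studied by Naito and Yoshizaki (2009). Iterated versions appear in Park et al. (2009) and Chang and Braun (2026).

The main theorem of Yao and Lee states that the selected loss is asymptotically equivalent to the smallest loss on a finite grid. Following Li (1987), it assumes that the smoother matrices have bounded operator norms, that the sum of $(nR)^{-m}$ over the grid tends to zero, where $R$ is the risk, and that the errors have $4m$ moments. For a grid of size $n^{\delta}$ and a smallest $nR$ of order $n^{\delta'}$, they take $m>\delta/\delta'$. With $\sqrt n$ values for each of three parameters and $\delta'=1/4$, this calls for more than 24 moments.

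Other optimality results do not remove these restrictions. Rice (1984) and Härdle and Marron (1985) treat unsharpened estimators, the latter under moments of all orders. Li (1986), Kneip (1994) and Bellec and Yang (2020) handle continuous families of symmetric, commuting smoothers, whereas sharpening matrices in general have neither property. Baraud (2000) works under weak moment conditions, but with least squares projections. Bellec and Zhang (2021) and Barnhard (2026) allow very general estimators, but assume Gaussian errors.

In this article we keep the selector of Yao and Lee and strengthen its theory in three ways. First, the selector competes with a continuum of parameters, including arbitrarily small bandwidths. Second, only two or three error moments are needed, in the cases listed in Theorem 2. Two is the least number for which the risk is finite. Third, no bound on operator norms is assumed, and the variance estimator needs no rate of convergence. In exchange we require a regular design, a bounded regression function and a standard compactly supported kernel. We know of no earlier result of this kind for sharpened estimators.

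The main difficulty is the inner product of the errors with the bias. As the parameters vary, the bias may concentrate on different observations and eventually meet a very large error. We bound the number of observations that it can reach while the risk stays small.

Sections 2 and 3 define the estimators and the selector. Section 4 states the main results, and Section 5 considers arbitrary designs. Section 6 concludes, and proofs are collected in Appendix A.

## 2. Adaptive data-sharpening estimators

Consider the model
$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\in[0,1],\quad i=1,\dots,n. \tag{1}$$
The errors are i.i.d. and independent of the design. Their law does not depend on $n$ and has mean zero and variance $\sigma^2\in(0,\infty)$. Write $g_i=g(X_i)$, and let $\mathbf Y,\mathbf g,\boldsymbol\varepsilon$ be the corresponding vectors.

Let $K$ be a kernel and let $\theta=(h_x,h_y,\alpha)\in[0,\infty)\times(0,\infty)\times[0,1]$. The sharpened design points are
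$$\hat X_j=\frac{\sum_lK\{(X_l-X_j)/h_x\}X_l}{\sum_lK\{(X_l-X_j)/h_x\}}, \tag{2}$$
with $\hat X_j=X_j$ when $h_x=0$. Put
$$S(x)=\sum_jK\Big(\frac{X_j-x}{h_y}\Big),\qquad \tilde S(x)=\sum_jK\Big(\frac{\hat X_j-x}{h_y}\Big),$$
$$W_{ij}=\frac{K\{(X_j-X_i)/h_y\}}{S(X_i)},\qquad \tilde W_{ij}=\frac{K\{(\hat X_j-X_i)/h_y\}}{\tilde S(X_i)}.$$
The vector of fitted values is $M\mathbf Y$, where
$$M=M(\theta)=\tilde W\{(1+\alpha)I-\alpha W\}. \tag{3}$$
This is the *X-and-Y estimator*. Setting $\alpha=0$ gives the *X-only estimator*, and setting $h_x=0$ gives the *Y-only estimator*.

For the kernels used below, $M$ is always defined when $h_x\le h_y$. A larger $h_x$ can empty a smoothing window and produce $0/0$. We therefore fix an arbitrarily small $\lambda>0$ and call $\theta$ *admissible* if either $h_x\le h_y$, or
$$h_y\ge(\log n)^2/n\quad\text{and}\quad \tilde S(x)\ge\lambda S(x)\ \text{ for all }x\in[0,1]. \tag{4}$$
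Condition (4) involves only the design. Every parameter of the Y-only estimator is admissible.

## 3. Automatic parameter selection

The loss and the conditional risk are
$$L(\theta)=n^{-1}\|M\mathbf Y-\mathbf g\|^2,\qquad R(\theta)=E\{L(\theta)\mid X_1,\dots,X_n\}.$$
The three criteria of Yao and Lee are the corresponding special cases of
$$\tilde R(\theta)=n^{-1}\|\mathbf Y-M\mathbf Y\|^2+2n^{-1}\hat\sigma^2\operatorname{tr}M, \tag{5}$$
where $\hat\sigma^2$ does not depend on $\theta$.

Let $\Theta_n$ be any nonempty set of admissible parameters. It may be uncountable and may depend on the design. Since the infimum of (5) need not be attained, let $\hat\theta\in\Theta_n$ be any measurable choice with $\tilde R(\hat\theta)\le\inf_{\Theta_n}\tilde R+1/n$. The selector is *asymptotically optimal* if
$$\frac{L(\hat\theta)}{\inf_{\theta\in\Theta_n}L(\theta)}\xrightarrow{P}1. \tag{6}$$

We shall only need $\hat\sigma^2$ to be consistent. In the setting of Theorem 2 this holds for the difference estimators of Hall et al. (1990), computed from the data ordered by $X$. Their noise part tends to $\sigma^2$ by the law of large numbers. Their signal part tends to zero, as one sees by approximating $g$ in mean square by a continuous function.

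## 4. Theoretical properties

We first treat a deterministic sequence of designs. Fix $0<c_0<C_0$, and call an interval $J\subset[0,1]$ *balanced* if it contains between $c_0n|J|$ and $C_0n|J|$ design points. The assumptions are as follows.

**(B1)** $K$ is even, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere. For some integer $k\ge1$, the derivative $K^{(k-1)}$ exists and is Lipschitz on $\mathbb R$.

**(B2)** Every $J$ with $n|J|\ge C_0\log n$ is balanced, and $|X_i-X_j|\ge n^{-3}$ for $i\ne j$.

**(B3)** There are numbers $\rho_i=\rho_{i,n}\ge1$ with $\sum_i\rho_i^2=O(n)$ such that $J$ is balanced whenever, for some $i$, $n|J|\ge\rho_i$ and $n\operatorname{dist}(X_i,J)\le(n|J|)^2$.

**(B4)** $\max_i|g_i|=O(1)$ and $\hat\sigma^2\to\sigma^2$ in probability.

The kernel $(1-u^2)_+^k$ satisfies (B1). It is the Epanechnikov kernel for $k=1$ and the triweight kernel for $k=3$. Assumptions (B2) and (B3) hold for equally spaced designs, and with high probability for the random designs of Theorem 2.

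Define the effective bandwidth, the local oscillation of $g$ and the scaled oracle risk by
$$t=\min\{1,\max(h_y,1/n)\},\qquad \Omega(\theta)=\frac1{nt}\sum_{i,j:\,|X_i-X_j|\le t}(g_i-g_j)^2,\qquad r_n=\inf_{\Theta_n}nR.$$
Let $d=1$ if $h_x=0$ throughout $\Theta_n$, and $d=2$ otherwise.

**Theorem 1.** *Assume (B1)–(B4) and one of the following conditions.*

*(a) $E|\varepsilon_1|^3<\infty$ and $r_n/(\log n)^2\to\infty$.*

*(b) There are constants $\gamma>0$, $\kappa<2+2k/d$ and $C$ such that, for large $n$, $r_n\ge n^\gamma$ and $\Omega(\theta)\le C\{nR(\theta)\}^\kappa$ on $\Theta_n$.*

*Then (6) holds. Moreover,*
$$\sup_{\Theta_n}\Big|\frac LR-1\Big|\xrightarrow{P}0,\qquad \sup_{\Theta_n}\frac{|\tilde R-n^{-1}\|\boldsymbol\varepsilon\|^2-L|}{R}\xrightarrow{P}0. \tag{7}$$

Part (b) uses no moment beyond the variance. In the random-design model, the conditions on the unknown risk can be verified directly.

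**Theorem 2.** *Let the $X_i$ be i.i.d. with a density $f$ bounded away from zero and infinity on $[0,1]$. Let $g$ be a fixed bounded measurable function, let $K$ satisfy (B1), and let $\hat\sigma^2$ be consistent. Then (6) and (7) hold in each of the following cases.*

*(i) The function $g$ is Lipschitz and has a nonzero derivative at an endpoint at which $f$ is continuous, and $h_y\le h_0$ on $\Theta_n$. Here $h_0>0$ is a constant depending only on $f,g,K,\lambda$. For the Y-only estimator one may take $h_0=\infty$.*

*(ii) $h_y\le n^{-\gamma}$ on $\Theta_n$ for some $\gamma>1/(k+2)$.*

*(iii) $E|\varepsilon_1|^3<\infty$, and $h_y\le\bar h_n$ on $\Theta_n$ for a sequence $\bar h_n=o\{(\log n)^{-2}\}$.*

*(iv) The estimator is Y-only, $\operatorname{Var}g(X_1)>0$, and either $k\ge3$ or $E|\varepsilon_1|^3<\infty$.*

Cases (i)–(iii) cover all three estimators, and (i) and (ii) need only a finite variance. Although $h_0$ is not explicit, any cap tending to zero is eventually below it. In case (iv) the search may run over all $(h_y,\alpha)\in(0,\infty)\times[0,1]$, with no continuity required of $f$ or $g$. This case concerns the estimator that Yao and Lee recommend.

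As an illustration, take the Epanechnikov kernel, the beta–uniform design densities and the three regression functions from their simulations, without auxiliary design points outside $[0,1]$. Each function has nonzero slope at an endpoint, so case (i) applies with any finite-variance error law.

## 5. Arbitrary designs

The design assumptions cannot be deleted from Theorem 1(b), even for very small grids.

**Proposition 1.** *Let $K$ satisfy (B1), $g=0$ and $\hat\sigma^2=\sigma^2$. There are a symmetric error law with finite variance and, along a subsequence of sample sizes, designs and sets $\Theta_n$ such that $|\Theta_n|=O(\log n)$, $r_n\ge n^{1/3}$, $\sup_{\Theta_n}\|M\|_{\rm op}\le2$, and*
$$\liminf P\Big\{L(\hat\theta)>n^{1/5}\inf_{\Theta_n}L\Big\}\ge1/6.$$

For finite grids and arbitrary designs, the $4m$ moments of Yao and Lee can still be reduced to $2m+2$. This complement is much simpler than Theorem 1 and is in the spirit of Baraud (2000).

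**Proposition 2.** *Let $\Theta_n$ index any finite family of deterministic matrices with uniformly bounded operator norms, and let $\hat\sigma^2=\sigma^2$. If $\sum_{\Theta_n}(nR)^{-m}\to0$ and $E|\varepsilon_1|^{2m+2}<\infty$ for some $m\ge1$, then (6) and (7) hold.*

## 6. Conclusion

Under the conditions of Theorem 2, unbiased risk estimation tunes sharpened estimators optimally without a grid and with only two or three error moments. We have not determined whether the third moment in Theorem 1(a) is necessary for kernels that are merely Lipschitz. Nor have we removed the cap on $h_y$ from Theorem 2 when the design points are sharpened. Theorem 1 covers uncapped searches whenever its risk conditions hold.

## Appendix A. Proofs

Throughout, $n$ is large, $\ell=\log n$, and $K$ is scaled so that $K(0)=1$. The positive constants $c,C$ may change from line to line, but do not depend on $n$ or $\theta$. Put
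$$b=b(\theta)=\mathbf g-M\mathbf g,\qquad Q=nR=\|b\|^2+\sigma^2\|M\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $N_i(s)$ be the number of design points within distance $s$ of $X_i$.

By (B2) we may assume $\rho_i\le C_0\ell$. By (B3) and (B4),
$$N_i(s)\le C(ns+\rho_i),\qquad \sum_iN_i(Ct)\le Cn^2t,\qquad \Omega\le Cn. \tag{8}$$

**Lemma 1.** *Under (B1)–(B4) there is a constant $C_1$ such that every admissible $\theta$ has the following properties.*

*(i) $\min(h_x,1)\le Ct$ and $\tilde S(X_i)\ge c/n$. The $(i,j)$ entries of $W$, $\tilde W$ and $M$ vanish when $|X_i-X_j|>Ct$. Each row of $M$ has sum 1 and absolute sum at most 3.*

*(ii) If $nt\ge C_1\ell$, then $S(x),\tilde S(x)\ge cnt$ for all $x\in[0,1]$.*

*(iii) $|M_{jj}|+(M^TM)_{jj}\le C\rho_j^2/(nt)$ for every $j$.*

*(iv) $c/t\le Q\le Cn$ and $|\operatorname{tr}M|\le CQ$.*

*Parts (i) and (ii) use only (B1) and (B2).*

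**Proof.** Suppose first that $h_x>h_y$, so that (4) holds. Then (ii) and the bound on $\tilde S(X_i)$ follow from (4) and (B2).

Put $s'=\min(h_x,1)$. For every $j$, some interval of length $s'/4$ in $[s'/4,1]$ lies within distance $s'/2$ of $X_j$. By (B2), it carries at least a fixed fraction of the weight in (2). Hence $\hat X_j\ge cs'$ for every $j$. Since $\tilde S(0)>0$, some $\hat X_j$ is less than $h_y$, and therefore $s'\le Ct$.

Now suppose that $h_x\le h_y$, so that $\min(h_x,1)\le t$. If $h_x=0$, then $\tilde S(X_i)\ge1$. Otherwise put $u_j=(X_j-X_i)/h_x$ and $u=(\hat X_i-X_i)/h_x$, and assume by symmetry that $u\ge0$. The sum $\sum_jK(u_j)(u_j-u)$ is zero and its $i$th term is $-u$. Thus
$$u\le\sum_{u_j>u}K(u_j)(u_j-u)\le nK(u).$$
It follows that $\tilde S(X_i)\ge K(u)\ge\min\{K(1/2),1/(2n)\}$. In both cases, the rest of (i) follows from (3) and $|\hat X_j-X_j|\le\min(h_x,1)$.

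To prove (ii) for $h_x\le h_y$, set $\eta=c_0K(1/2)/(32C_0)$. Suppose that $nt>1$ and that every interval of length at least $\eta t$ within distance $3t$ of $x$ is balanced. We claim that
$$|\hat X_l-X_l|\le(1-2\eta)h_y\quad\text{whenever }|X_l-x|\le t.$$
This is immediate if $h_x\le h_y/2$. Otherwise the weights defining $\hat X_l$ total at most $2C_0nt$, while points within $t/4$ of $X_l$ contribute at least $K(1/2)c_0nt/4$. A fraction at least $4\eta$ of the weight is therefore within $h_y/4$ of $X_l$, and the rest is within $h_y$. This proves the claim.

Summing over $|X_l-x|\le\eta t$ gives $\tilde S(x)\ge K(1-\eta)c_0\eta nt$. Taking $h_x=0$ gives the same bound for $S$. For large $C_1$, the required balance holds for every $x$ if $nt\ge C_1\ell$, by (B2). By (B3), it also holds for $|x-X_j|\le3t$ if $nt\ge C_1\rho_j$.

For (iii), suppose first that $nt\ge C_1\rho_j$. The bounds just proved show that all entries in column $j$ of $W$ and $\tilde W$ are at most $C/(nt)$. The same is true of $\tilde WW$, because the rows of $\tilde W$ are probability vectors. Column $j$ of $M$ has at most $Cnt$ nonzero entries, which gives (iii). If $nt<C_1\rho_j$, that column has at most $C\rho_j$ nonzero entries, each of modulus at most 3, and (iii) follows again.

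Finally, the row sums, the Cauchy–Schwarz inequality and (8) give
$$\|M\|_F^2\ge\sum_i\frac1{N_i(Ct)}\ge\frac{n^2}{\sum_iN_i(Ct)}\ge\frac ct.$$
Part (i) gives $Q\le Cn$, and summing (iii) gives $|\operatorname{tr}M|\le C/t\le CQ$. □

The next lemma is an instance of the path method for Poincaré inequalities (Diaconis and Stroock, 1991). For $u\in\mathbb R^n$ and $a>0$, put
$$D_a(u)=\frac1{nt}\sum_{|X_i-X_j|\le at}(u_i-u_j)^2,$$
so that $\Omega=D_1(\mathbf g)$.

**Lemma 2.** *If (B2) holds and $nt\ge5C_0\ell$, then for each fixed $a$,*
$$D_a(u)\le C_aD_{1/2}(u),\qquad \sum_i(u_i-\bar u)^2\le Ct^{-2}D_{1/2}(u).$$

**Proof.** Divide $[0,1]$ into $\lceil4/t\rceil$ equal cells. Each contains between $cnt$ and $Cnt$ points. Let $\Delta_{pq}^2$ be the average of $(u_i-u_j)^2$ over $i$ in cell $p$ and $j$ in cell $q$. Then
$$nt\Big(\sum_p\Delta_{pp}^2+\sum_p\Delta_{p,p+1}^2\Big)\le CD_{1/2}(u).$$
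Minkowski's inequality gives $\Delta_{pq}\le\sum_{l=p}^{q-1}\Delta_{l,l+1}$ for $p<q$. The first assertion follows because only bounded values of $|p-q|$ enter $D_a$. The second follows from the Cauchy–Schwarz inequality and $\sum_i(u_i-\bar u)^2\le n\max_{p,q}\Delta_{pq}^2$. □

We use two standard facts from de la Peña and Giné (1999, Chapter 3). The first is decoupling: if $\boldsymbol\varepsilon'$ is an independent copy of $\boldsymbol\varepsilon$, the $a_{ij}$ lie in a finite-dimensional normed space and $q\ge1$, then
$$E\Big\|\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j\Big\|^q\le C_qE\Big\|\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j'\Big\|^q. \tag{9}$$
The second is that a homogeneous multilinear polynomial $Z$ of degree two in independent random signs satisfies $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for $q\ge2$. The following maximal inequalities are of a standard type.

**Lemma 3.** *Let each maximum below range over at most $n^C$ deterministic objects.*

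*(i) Suppose $E|\varepsilon_1|^p<\infty$ with $p\ge2$. If all the vectors $v$ satisfy $\|v\|^2\le r$ and $|v_i|\le a_i$, then*
$$E\max_v|\boldsymbol\varepsilon^Tv|\le C\big(\sqrt{r\ell}+\ell^{1-1/p}\|a\|_p\big).$$

*(ii) If all the matrices $B$ satisfy $|B_{ij}|\le A_{ij}$, then*
$$E\max_B\Big|\sum_{i\ne j}B_{ij}\varepsilon_i\varepsilon_j\Big|\le C\ell\|A\|_F.$$

**Proof.** For (i), split $\varepsilon_i$ according to whether $a_i|\varepsilon_i|\le\tau$, and center both parts. By Bernstein's inequality and a union bound, the first part contributes at most $C(\sqrt{r\ell}+\tau\ell)$. The second contributes at most
$$2\sum_iE\big[a_i|\varepsilon_i|\,1\{a_i|\varepsilon_i|>\tau\}\big]\le C\tau^{1-p}\|a\|_p^p.$$
Take $\tau=\ell^{-1/p}\|a\|_p$.

For (ii), apply (9) with the maximum norm, and symmetrize both sequences with independent signs. Condition on $\boldsymbol\varepsilon,\boldsymbol\varepsilon'$ and use the moment inequality for signs with $q=\ell$. The resulting bound is
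$$C\ell\,E\Big(\sum_{i,j}A_{ij}^2\varepsilon_i^2\varepsilon_j'^2\Big)^{1/2}\le C\ell\sigma^2\|A\|_F.\qquad\square$$

**Proof of Theorem 1.** As in Li (1987) and Yao and Lee (2009), we start from two identities. With $T(B)=\boldsymbol\varepsilon^TB\boldsymbol\varepsilon-\sigma^2\operatorname{tr}B$, they are
$$nL-Q=T(M^TM)-2\boldsymbol\varepsilon^TM^Tb,$$
$$n\tilde R-\|\boldsymbol\varepsilon\|^2-nL=2\boldsymbol\varepsilon^Tb-2T(M)+2(\hat\sigma^2-\sigma^2)\operatorname{tr}M.$$
The last term is $o_P(Q)$ uniformly, by Lemma 1(iv). Thus (7) follows from
$$\sup_{\Theta_n}\frac{|T(M)|+|T(M^TM)|+|\boldsymbol\varepsilon^TM^Tb|+|\boldsymbol\varepsilon^Tb|}{Q}\xrightarrow{P}0. \tag{10}$$
In turn, (7) gives $\tilde R-n^{-1}\|\boldsymbol\varepsilon\|^2=L\{1+o_P(1)\}$ uniformly, and this implies (6) because $r_n\to\infty$. Note that $r_n/\ell^2\to\infty$ under either (a) or (b).

*Step 1: reduction to a finite set.* By (B2), replacing each bandwidth $h$ by $\max(h,n^{-3})$ does not change $M$. After this replacement, $(1/h_x,1/h_y,\alpha)$ lies in $[0,n^3]^2\times[0,1]$. The kernel is Lipschitz, and all denominators at admissible parameters are at least $c/n$. Hence $M$ is Lipschitz in these coordinates on the admissible set, with constant at most $n^C$.

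There is therefore a subset of $\Theta_n$ of size at most $n^C$ that approximates every $M(\theta)$ within $n^{-3}$ in Frobenius norm. Since $\|M\|_F\le3\sqrt n$, the approximation changes $Q$ and each numerator in (10) by $O_P(1/n)$ uniformly. We may thus assume $|\Theta_n|\le n^C$.

*Step 2: the quadratic forms.* Let $B$ be $M$ or $M^TM$. Group the parameters according to $t\in(s/2,s]$, where $s=1,1/2,1/4,\dots$. Put $\omega=1$ if $ns\ge2C_1\ell$, and $\omega=\ell$ otherwise.

By Lemma 1 and (8), $|M_{ij}|\le C\omega/(ns)$, and each row and column of $M$ has at most $C\omega ns$ nonzero entries. Consequently $\|M\|_{\rm op}\le C\omega$ and
$$|B_{ij}|\le C\omega^3(ns)^{-1}1\{|X_i-X_j|\le Cs\}.$$
The matrix on the right has Frobenius norm at most $C\omega^4s^{-1/2}$. By Lemma 3(ii), the expected maximum modulus of the off-diagonal part of $T(B)/Q$ is at most
$$\sum_s\frac{C\ell\omega^4s^{-1/2}}{\max(r_n,c/s)}\le C\big(\ell r_n^{-1/2}+\ell^6n^{-1/2}\big)\to0.$$

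For the diagonal part, Lemma 1 gives $|B_{jj}|/Q\le w_j$, where $w_j=C\rho_j^2/n$. These weights satisfy $\sum_jw_j\le C$ and $\sum_jw_j^2\le C\ell^2/n$. Given $\delta>0$, write $\varepsilon_j^2-\sigma^2=\xi_j+\xi_j'$, where the $\xi_j$ are i.i.d., centered and bounded, and $E|\xi_j'|\le\delta$.

By Hoeffding's inequality and a union bound, the $\xi_j$ contribute $O_P(\ell^{3/2}n^{-1/2})$ uniformly. The $\xi_j'$ contribute at most $\sum_jw_j|\xi_j'|$, whose mean is at most $C\delta$. Since $\delta$ is arbitrary, $\max|T(B)|/Q\to0$ in probability. This argument applies to any fixed centered error law with finite variance, with the same normalization $Q$.

*Step 3: the term $\boldsymbol\varepsilon^TM^Tb$.* Given $\delta>0$, truncate and center to write $\boldsymbol\varepsilon=\boldsymbol\zeta+\boldsymbol\zeta'$, where the $\zeta_i$ are bounded and $E\zeta_i'^2\le\delta^2\sigma^2$. Step 2, applied to $\boldsymbol\zeta'$, gives $\|M\boldsymbol\zeta'\|^2\le\{\delta^2+o_P(1)\}Q$ uniformly. Hence $|b^TM\boldsymbol\zeta'|\le\{\delta+o_P(1)\}Q$.

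Also $\|M^Tb\|\le C\omega\sqrt Q$. Hoeffding's inequality and a union bound therefore give
$$\max\frac{|b^TM\boldsymbol\zeta|}Q=O_P\Big(\max\omega\sqrt{\ell/Q}\Big)=o_P(1),$$
because $Q\ge r_n$ always and $Q\ge cn/\ell$ when $\omega=\ell$. Now let $\delta\to0$.

*Step 4: grouping the bias terms.* Divide $\Theta_n$ into classes $\Theta(s,r)$ on which $t\in(s/2,s]$ and $Q\in[r,2r)$, where $r=r_n,2r_n,4r_n,\dots$. There are $O(\ell^2)$ nonempty classes, and each satisfies $1/s\le Cr$. It remains to prove that
$$\sum_{s,r}r^{-1}E\max_{\Theta(s,r)}|\boldsymbol\varepsilon^Tb|\to0. \tag{11}$$

If $s\le n^{-2/3}$, then $r\ge cn^{2/3}$. Lemma 3(i), with $p=2$ and $a_i=C$, shows that all such classes together contribute $O(\ell^{5/2}n^{-1/6})$. From now on $s>n^{-2/3}$, so that Lemmas 1(ii) and 2 apply. Fix a member $\theta_0$ of each class.

*Step 5: proof of (11) under (a).* For $\theta\in\Theta(s,r)$, put $v=b(\theta)-b(\theta_0)$, so that $\|v\|^2\le8r$. Then $v_i=\phi(X_i)$, where $\phi$ is a difference of two functions of the form
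$$x\mapsto\frac1{\tilde S(x)}\sum_jK\Big(\frac{\hat X_j-x}{h_y}\Big)\{(1+\alpha)g_j-\alpha(W\mathbf g)_j\}.$$
At most $Cns$ terms are nonzero near any $x$, and $\tilde S(x)\ge cns$. Thus $\phi$ is bounded by $C$ and has Lipschitz constant at most $C/s$.

Let $a=\max_i|v_i|$. Then $|\phi|\ge a/2$ on an interval of length $cas$. If this length is at least $C_0\ell/n$, (B2) gives $nsa^3\le Cr$. Otherwise $a\le C\ell/(ns)$, and the same inequality holds because $ns>n^{1/3}$. All the vectors $v$ therefore have a common constant envelope whose $\|\cdot\|_3$ norm is at most $C(r/s)^{1/3}$.

Apply Lemma 3(i) with $p=3$, and use $E|\boldsymbol\varepsilon^Tb(\theta_0)|\le C\sqrt r$. The class contributes at most
$$C\big\{(\ell/r)^{1/2}+\ell^{2/3}r^{-2/3}s^{-1/3}\big\}$$
to (11). Summing over dyadic $s\ge c/r$, and then over $r$, gives
$$C\big\{(\ell/r_n)^{1/2}\log r_n+(\ell^2/r_n)^{1/3}\big\}\to0.$$

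*Step 6: proof of (11) under (b).* In this step $\Lambda$ denotes a quantity bounded by a fixed power of $\ell$. Choose $\beta\in(0,1/d)$ with $\kappa-2k\beta<2$, and put $\delta=r^{-\beta}$. Then $\Lambda\delta\to0$ uniformly, since $r\ge n^\gamma$.

When $d=2$, replace $h_x$ by $\max(h_x,n^{-3})$ and split the class into $O(\ell)$ parts on which $\min(h_x,1)\in(s'/2,s']$, with $s'$ dyadic. By Lemma 1(i), $s'\le Cs$. The coordinates $z=(s'/h_x,s/h_y)$ range over a rectangle in $[0,2]^2$. When $d=1$, use only the coordinate $s/h_y$. Cut these rectangles into cells of side at most $\delta$, and retain the cells that meet the class. There are at most $\Lambda\delta^{-d}$ of them.

We next bound derivatives in $z$. A bound of order $k$ is understood as a Lipschitz bound on the derivatives of order $k-1$. In (2), only points within $s'$ of $X_j$ contribute. By (B2), the denominator is at least
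$$\max\{1,K(1/2)N_j(s'/4)\}\ge cN_j(s')/\ell.$$
The quotient rule, applied to $\hat X_j-X_j$, shows that its derivatives of orders $1,\dots,k$ are at most $\Lambda s'$.

It follows that $K\{(\hat X_j-X_i)/h_y\}$ has derivatives bounded by $\Lambda$ up to order $k$. It vanishes on the whole rectangle if $|X_i-X_j|>Cs$. In particular, $\tilde S(X_i)$ has Lipschitz constant at most $\Lambda ns$. Each retained cell contains an admissible point and $\Lambda\delta\to0$, so $\tilde S(X_i)\ge cns$ throughout the cell. The same statements hold for the unsharpened weights.

On a retained cell, the derivatives of $M_{ij}$ up to order $k$ are therefore bounded by $\Lambda(ns)^{-1}1\{|X_i-X_j|\le Cs\}$. Now $b_i=\sum_jM_{ij}(g_i-g_j)$, and $M$ is affine in $\alpha$. Taylor's theorem gives, on each cell,
$$b(\theta)=A\pi(\theta)+e(\theta),\qquad |e_i(\theta)|\le\Lambda\delta^kG_i,\qquad G_i=\frac1{ns}\sum_{j:\,|X_i-X_j|\le Cs}|g_i-g_j|.$$
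Here $A$ is a matrix depending only on the cell, and $\pi(\theta)$ lists the monomials of degree at most $k-1$ in $z$ and at most one in $\alpha$. The Cauchy–Schwarz inequality and Lemma 2 give
$$\sum_iG_i^2\le C\Omega(\theta_0)\le Cr^\kappa.$$

We now use Auerbach's maximal-volume argument. Consider the vectors $\pi(\theta)$ for members of the class lying in one cell. Choose among them a basis $\pi(\theta_1),\dots,\pi(\theta_q)$ of their span that has maximal volume. The number $q$ is bounded in terms of $k$. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Hence
$$|b_i(\theta)|\le\sum_{l=1}^q|b_i(\theta_l)|+\Lambda\delta^kG_i.$$

Each $\theta_l$ belongs to the class, so $\|b(\theta_l)\|^2\le2r$. Let $a_i=\max_{\Theta(s,r)}|b_i(\theta)|$. Bounding the maximum over cells of the squared first term by its sum over cells, we obtain
$$\|a\|_2^2\le\Lambda\big(\delta^{-d}r+\delta^{2k}r^\kappa\big)\le\Lambda r^{2-c}$$
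for some $c\in(0,1)$. By Lemma 3(i) with $p=2$, each class contributes at most $\Lambda r^{-c/2}\le\Lambda n^{-c\gamma/2}$ to (11). There are $O(\ell^2)$ classes, so (11) follows. □

**Proof of Theorem 2.** We first check the design conditions. Suppose $0<f_-\le f\le f_+$. For each integer $l\ge0$ with $2^l\le n$, divide $[0,1]$ into $\lceil4n/2^l\rceil$ equal cells. Call a cell *bad* if its number of design points lies outside $[f_-2^l/10,\,f_+2^l]$. By binomial tail bounds, this has probability at most $C\exp(-c2^l)$, also conditionally on any one design point.

An interval with $2^l\le n|J|<2^{l+1}$ contains a cell and meets at most 12 cells. It is therefore balanced, with constants depending only on $f$, unless it meets a bad cell. A union bound gives the first part of (B2) with probability tending to one. The spacing condition fails with probability $O(1/n)$.

At level $l$, the intervals relevant to $X_i$ in (B3) meet only the $O(2^l)$ cells within distance $C4^l/n$ of $X_i$. Put $\rho_i=2^{l+1}$ for the largest $l$ at which one of these cells is bad, and $\rho_i=1$ if there is none. Then
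$$E\rho_i^2\le1+C\sum_l8^l\exp(-c2^l)\le C.$$
Thus (B3) holds with probability arbitrarily close to one if its implied constant is large enough.

Statement (10) holds along every sequence of designs that satisfies the hypotheses with fixed constants and a fixed lower bound on the growth of $r_n$. It therefore holds uniformly over such designs, and we may integrate over the design. The term involving $\hat\sigma^2$ is handled by Lemma 1(iv), as before. It remains to verify (a) or (b) with probability tending to one.

*Cases (ii) and (iii).* In case (iii), Lemma 1(iv) gives $r_n/\ell^2\to\infty$, so (a) holds. In case (ii) we may assume $\gamma\le1$. Then $Q\ge cn^\gamma$ and $\Omega\le Cn\le CQ^{1/\gamma}$. Since $1/\gamma<2+k$, (b) holds.

*Case (iv).* If $t\le n^{-2/3}$, then $Q\ge cn^{2/3}$ and $\Omega\le Cn$. Suppose that $t>n^{-2/3}$. The matrix $W$ is self-adjoint for the inner product
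$$\langle u,v\rangle_S=(nt)^{-1}\sum_iS(X_i)u_iv_i,$$
whose norm is uniformly equivalent to the Euclidean norm. Moreover,
$$\langle u,(I-W)u\rangle_S=\frac1{2nt}\sum_{i,j}K\Big(\frac{X_i-X_j}{h_y}\Big)(u_i-u_j)^2\ge cD_{1/2}(u).$$
By Lemma 2, every eigenvalue $\xi$ of $W$ on the orthogonal complement of the constants satisfies $1-\xi\ge ct^2$.

For the Y-only estimator, $I-M=(I-W)(I-\alpha W)$, and $1-\alpha\xi\ge\min(1,1-\xi)$. Hence
$$(1-\xi)^2(1-\alpha\xi)^2\ge ct^6(1-\xi).$$
Expanding $\mathbf g$ in eigenvectors and using Lemma 2 again gives
$$\|b\|^2\ge ct^6D_{1/2}(\mathbf g)\ge c\max\Big\{t^6\Omega,\ t^8\sum_i(g_i-\bar g)^2\Big\}. \tag{12}$$
With probability tending to one, $\sum_i(g_i-\bar g)^2\ge cn$. Together with $Q\ge c/t$, this yields $Q\ge cn^{1/9}$ and $\Omega\le CQ^7$ in both ranges of $t$. Thus (a) holds if the third moment is finite, and (b) holds if $k\ge3$, because then $7<2+2k$.

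*Case (i).* We shall show that
$$Q\ge cnt^3\quad\text{on }\Theta_n. \tag{13}$$
This suffices. Indeed, (13) and $Q\ge c/t$ give $r_n\ge cn^{1/4}$. Since $g$ is Lipschitz, (8) gives $\Omega\le Cnt^2\le CQ^2$, so (b) holds with $\kappa=2$.

For $t\le n^{-1/4}$, (13) follows from $Q\ge c/t$. For the Y-only estimator with $h_y>h_0$, it follows from (12). It remains to find $h_0\le1$ such that $\|b\|^2\ge cnh_y^3$ whenever $n^{-1/4}\le h_y\le h_0$.

By reflection, take the endpoint to be 0. Restrict attention to designs that satisfy (B2) and whose empirical distribution function is uniformly within $n^{-1/3}$ of the true one. These have probability tending to one. If no suitable $h_0$ and $c$ exist, there is a sequence of such designs and admissible parameters with
$$n\to\infty,\qquad n^{-1/4}\le h:=h_y\to0,\qquad \|b\|^2/(nh^3)\to0. \tag{14}$$
By Lemma 1(i), we may pass to a subsequence along which $h_x/h\to\nu\in[0,\infty)$ and the sharpening parameter converges to some $\alpha\in[0,1]$.

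The distribution functions of the measures $\{nhf(0)\}^{-1}\sum_i\delta_{X_i/h}$ converge, uniformly on compact sets, to that of Lebesgue measure on $[0,\infty)$. Also $\{g(hx)-g(0)\}/\{hg'(0)\}\to x$ uniformly on compact sets. For $y\ge0$, define
$$\psi(y)=\frac{\int_y^\infty uK(u)\,du}{\int_{-y}^\infty K(u)\,du},\qquad \psi_\nu(y)=\nu\psi(y/\nu),\qquad \mu(y)=y+\psi_\nu(y),$$
with $\psi_0=0$.

Since $K$ is Lipschitz, the rescaled kernel sums converge uniformly on compact sets. A rescaled design point $y$ is thus moved asymptotically to $\mu(y)$. When $\nu=0$, this follows directly from $|\hat X_j-X_j|\le h_x$. Its rescaled noiseless response is replaced asymptotically by $y-\alpha\psi(y)$. Consequently, uniformly for $x=X_i/h$ in compact sets,
$$-\frac{b_i}{hg'(0)}=\frac{H(x)}{\int_0^\infty K\{\mu(y)-x\}\,dy}+o(1),$$
where
$$H(x)=\int_0^\infty K\{\mu(y)-x\}\{y-\alpha\psi(y)-x\}\,dy.$$
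The denominator is bounded away from zero by Lemma 1(ii). Since $H$ is continuous, (14) forces $H\equiv0$ on $[0,\infty)$.

We show that this is impossible. The function $\psi$ is Lipschitz and nonincreasing, is positive exactly on $[0,1)$, and has $\psi(0)<1$. For $y\le1$, monotonicity of $K$ gives
$$\psi(y)\le\int_y^1K\Big/\int_0^1K\le1-y.$$
If $\nu=\alpha=0$, then $H(0)=\int_0^1yK(y)\,dy>0$. If $\nu=0<\alpha$, then
$$H(3/2)=-\alpha\int_0^\infty K(y-3/2)\psi(y)\,dy<0.$$

If $\nu>0$, choose $x$ with $\max\{\nu,1+\nu\psi(0)\}<x<1+\nu$. Using $\mu'=1+\psi_\nu'$ almost everywhere, we obtain
$$H(x)=\int_{\mu(0)}^\infty K(z-x)(z-x)\,dz-\int_0^\infty K(\mu-x)\big\{(\mu-x)\psi_\nu'+\psi_\nu+\alpha\psi\big\}\,dy.$$
The first integral is zero by symmetry, because $\mu(0)<x-1$. In the second, $(\mu-x)\psi_\nu'\ge0$: the derivative is nonpositive and vanishes for $y>\nu$, while $\mu(y)\le\nu<x$ for $y\le\nu$. Finally, $K(\mu-x)\psi_\nu>0$ for $y$ just below $\nu$. Hence $H(x)<0$. This contradiction proves (13). □

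**Proof of Proposition 1.** Let $m$ range over the powers of two that are at least 64. Put $N=4^m$ and $n=mN$. Take a symmetric error law with
$$P(\varepsilon_1^2=20\cdot4^m)=1/(m4^m)$$
for each such $m$, and with the remaining mass at $\pm1$. Then $1\le\sigma^2\le2$.

Form $m$ groups of $N$ design points. Group $l$ consists of $2^{m+l}$ clusters, each of $2^{m-l}$ coincident points, at spacing $2h_l$. Take $h_1>\dots>h_m$ small, and place different groups more than $h_1$ apart. Let $\Theta_n=\{(0,h_l,0):1\le l\le m\}$.

Let $P_l$ be the orthogonal projection that averages within each cluster of groups $1,\dots,l$, and within each whole group after $l$. For fixed $n$, the smoother with bandwidth $h_l$ tends to $P_l$ as all ratios $h_{j+1}/h_j$ tend to zero. Choose the ratios so that all Frobenius distances are at most $n^{-3}$.

The rank $d_l$ of $P_l$ lies between $2^{m+1}$ and $2^{m+l+1}$. This gives the stated properties of $\Theta_n$. Uniformly in $l$,
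$$nL=\|P_l\boldsymbol\varepsilon\|^2+o_P(1),\qquad n\tilde R-\|\boldsymbol\varepsilon\|^2=2\sigma^2d_l-\|P_l\boldsymbol\varepsilon\|^2+o_P(1).$$

With probability tending to $1-e^{-1/2}$, some error in a group $l>m/2$ has square $20N$. Take the first such error. By symmetry of its sign, its cluster sum has modulus at least $\sqrt{20N}$ with conditional probability at least $1/2$. On this event,
$$2\sigma^2d_l-\|P_l\boldsymbol\varepsilon\|^2\le(8-20)2^{m+l}.$$
Apart from an event of vanishing probability, the selected parameter then has $nL(\hat\theta)\ge2^{3m/2}$. On the other hand, $l=1$ gives $n\inf L=O_P(2^m)$. The result follows because $2^{m/2}/n^{1/5}\to\infty$ and $(1-e^{-1/2})/2>1/6$. □

**Proof of Proposition 2.** It suffices to prove (10). Let $v$ be $b$ or $M^Tb$, and let $B$ be $M$ or $M^TM$. The norm assumption gives $\|v\|^2+\|B\|_F^2\le CQ$ and $|B_{jj}|\le C$.

For vectors $a_i$ in a Hilbert space, the Marcinkiewicz–Zygmund and Minkowski inequalities give
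$$E\Big\|\sum_i\varepsilon_ia_i\Big\|^{2m}\le C\Big(\sum_i\|a_i\|^2\Big)^m.$$
Apply this once to $\boldsymbol\varepsilon^Tv$, and twice, after (9), to the off-diagonal part of $T(B)$. Both have absolute moments of order $2m$ at most $CQ^m$. Each therefore exceeds $\delta Q$ in modulus with probability at most $C_\delta Q^{-m}$.

For independent centered $Z_j$ and $q\ge2$, the Fuk–Nagaev inequality (Nagaev, 1979) states that
$$P\Big(\Big|\sum_jZ_j\Big|>x\Big)\le C_qx^{-q}\sum_jE|Z_j|^q+2\exp\Big(-\frac{c_qx^2}{\sum_jEZ_j^2}\Big).$$
Take $Z_j=B_{jj}(\varepsilon_j^2-\sigma^2)$, $q=m+1$ and $x=\delta Q$. Since $\sum_j|B_{jj}|^{m+1}\le CQ$, the bound is again at most $C_\delta Q^{-m}$. Summing over $\Theta_n$ proves (10). □

## References

Baraud, Y., 2000. Model selection for regression on a fixed design. Probability Theory and Related Fields 117, 467–493.

Barnhard, H., 2026. Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

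Bellec, P.C., Yang, D., 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. International Conference on Machine Learning. arXiv:1905.12517.

Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. The Annals of Statistics 49, 1864–1903.

Chang, F., Braun, W.J., 2026. Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

Choi, E., Hall, P., Rousson, V., 2000. Data sharpening methods for bias reduction in nonparametric regression. The Annals of Statistics 28, 1339–1355.

de la Peña, V.H., Giné, E., 1999. Decoupling: From Dependence to Independence. Springer, New York.

Diaconis, P., Stroock, D., 1991. Geometric bounds for eigenvalues of Markov chains. The Annals of Applied Probability 1, 36–61.

Hall, P., Kay, J.W., Titterington, D.M., 1990. Asymptotically optimal difference-based estimation of variance in nonparametric regression. Biometrika 77, 521–528.

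Härdle, W., Marron, J.S., 1985. Optimal bandwidth selection in nonparametric regression function estimation. The Annals of Statistics 13, 1465–1481.

Kneip, A., 1994. Ordered linear smoothers. The Annals of Statistics 22, 835–866.

Li, K.C., 1986. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. The Annals of Statistics 14, 1101–1112.

Li, K.C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. The Annals of Statistics 15, 958–975.

Nagaev, S.V., 1979. Large deviations of sums of independent random variables. The Annals of Probability 7, 745–789.

Naito, K., Yoshizaki, M., 2009. Bandwidth selection for a data sharpening estimator in nonparametric regression. Journal of Multivariate Analysis 100, 1465–1486.

Park, B.U., Lee, Y.K., Ha, S., 2009. $L_2$ boosting in kernel regression. Bernoulli 15, 599–613.

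Rice, J., 1984. Bandwidth choice for nonparametric regression. The Annals of Statistics 12, 1215–1230.

Yao, F., Lee, T.C.M., 2009. Automatic and asymptotically optimal data sharpening for nonparametric regression. Journal of Statistical Planning and Inference 139, 4017–4030.
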